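\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mbB}{\mathbb{B}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\LARGE\bf When Is Tube-Certified Motion Planning Within a Constant Factor of the Best Causal Policy?\\ A Dichotomy for Feedback Linearizable and Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

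\begin{abstract}
Tube-certified motion planning shrinks the free space by a tube computed offline and plans one nominal trajectory in what remains. We ask how much this loses against arbitrary causal policies, which may be tailored to the obstacles and may measure the disturbance. Consider the tasks that start at rest and that some policy solves with a fixed margin in the state and input limits. Call a planning method complete if it solves all of them once the disturbance bound is multiplied by a constant independent of the obstacles and the horizon. We prove a dichotomy for control-affine systems that are feedback linearizable with respect to their position and have compact state and input limits and unmatched disturbances of constant rank. If the control acts the same number of derivatives later than the disturbance in every direction, then one robust control contraction metric (RCCM) with a fixed ellipsoidal tube is complete. Otherwise no method that commits in advance to convex position tubes is complete, even if its tubes and controller are designed for each task. For stabilizable, output-controllable linear systems with unmatched disturbances and arbitrary zeros, and with moving obstacles allowed, fixed tubes are again complete whenever convex tubes are. For a jerk-limited quadrotor model among static obstacles with no deadline, RCCM planning tolerates at least $0.359$ times the wind that any policy tolerates, and no fixed tube can guarantee $0.63$. For a planar VTOL vehicle, convex tubes lose an unbounded factor.
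\end{abstract}

\begin{IEEEkeywords}
Planning under uncertainty, robot safety, completeness, contraction metrics, differential games
\end{IEEEkeywords}

\section{Introduction}
A standard way to move a robot safely under disturbances is to divide the work in two. A tracking controller, designed before the obstacles are known, confines the robot to a tube around any nominal trajectory. A planner then looks for a nominal trajectory whose tube is free of collisions. When the planner succeeds, the motion is certified. When it fails, it is unclear whether the task is impossible or the architecture is too restrictive. A general feedback policy need not follow one trajectory. It may pass on either side of an obstacle depending on the wind, dodge thin obstacles at the last moment, or bend its reachable set to fit a curved passage. This paper determines, for two classes of systems, when this freedom is worth at most a constant factor in the tolerable disturbance.

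\subsection{Related Work}
Tubes for planning have been obtained from sums of squares \cite{majumdar}, from pursuit-evasion games between a planning model and a tracking model \cite{fastrack}, and from control contraction metrics \cite{manchester,singh}. Zhao et al.\ \cite{zhao}, our starting point, use robust control contraction metrics (RCCMs) to minimize a bound on the $\mathcal L_\infty$ gain. They obtain state and input tubes that are valid for every nominal trajectory, prove under Killing-field conditions that the state tube is no larger than that of \cite{singh}, and show on a quadrotor and a planar vertical take-off and landing (VTOL) vehicle that tighter tubes open shorter routes. Their inequalities extend the invariant-ellipsoid bound for linear systems \cite{abedor}, which can be very conservative \cite{venkatesh}. Recent work removes the online geodesic computation \cite{tight} and combines tubes with graphs of convex sets \cite{gcs}.

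These works establish safety and compare one tube with another. Completeness results for tube-based planners, such as \cite{gracia}, assume that a plan with a valid tube exists. Hamilton--Jacobi reachability \cite{mitchell} and robustly complete abstractions \cite{liu} do compete with all controllers, but they work on the full state space and must be recomputed for each environment. Approximation ratios for affine policies \cite{bertsimas} concern convex constraints, and the speed limits of \cite{karaman} concern undisturbed flight in random forests. We know of no earlier bound on the loss of tube-based planning against all causal policies under bounded disturbances that is uniform over nonconvex environments.

We use several classical ideas. Predicted miss distances and the construction of a winning pursuer come from linear pursuit games \cite{pontryagin,gutman}. The scaling of our feedback gains is that of almost disturbance decoupling \cite{willems,marino}. Comparing with solutions that have a margin, and gaining slack by slowing down, are standard in kinodynamic planning \cite{donald}. Our negative results are close in spirit to the observation that path following escapes some limits of trajectory tracking \cite{aguiar}.

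\subsection{Contribution}
The deciding quantity is the \emph{lag}: the number of derivatives by which the control reaches a position coordinate later than the disturbance does. Throughout, tasks start at rest and the disturbance is unmatched, so that the lag is positive in some direction.
\begin{enumerate}
\item If the lag is the same in all directions, the undisturbed trajectory of \emph{any} safe policy keeps a clearance of a definite order from \emph{any} obstacle set (Theorem~\ref{thm:clear}).
\item For feedback linearizable systems, under a constant-rank condition, one RCCM fits inside this clearance after the disturbance bound is reduced by a constant factor. If the lag is not uniform, convex tubes lose an unbounded factor, already in a static corridor (Theorem~\ref{thm:main}). The comparison is with policies that leave a margin in the state and input limits. No margin is assumed for the obstacles.
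\item For stabilizable, output-controllable linear systems and moving obstacles, a fixed tube is complete whenever convex tubes are, with no assumption on zeros or decoupling (Theorem~\ref{thm:linear}). The tracking controller may then measure the disturbance.
\item The two vehicles of \cite{zhao} lie on opposite sides. For the quadrotor we give numerical constants that need no margin, at the price of a longer flight (Theorem~\ref{thm:quad} and Corollary~\ref{cor:quad}). For the planar VTOL vehicle the loss is unbounded (Proposition~\ref{prop:vtol}).
\end{enumerate}
The positive results assert that the nominal planning problem is feasible; solving it remains a nonconvex problem. The negative results concern convex tubes fixed before the motion starts. They do not apply to online replanning or to nonconvex tubes.

\emph{Organization of the paper.} Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:clear} derives the clearance that every policy needs, and Section~\ref{sec:main} proves the dichotomy. Section~\ref{sec:linear} treats linear systems, and Section~\ref{sec:examples} the two vehicles.

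\emph{Notations.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\mbB$ for the closed unit ball, $\langle X\rangle=X+X^\top$, and $D^\dagger=D^\top(DD^\top)^{-1}$. For a set $\mcX$, let $\mcX_\eps=\{x:x+\eps\mbB\subset\mcX\}$. Conditions on measurable signals hold almost everywhere. The letter $L$ denotes a constant that depends only on the plant and its state and input limits, and may change from line to line.

\section{Problem Statement and Preliminaries}\label{sec:prelim}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+B(x)u+B_w(x)w,\qquad z=h(x)\in\mbR^d,
\end{equation}
where $z$ is the position. The state and input limits $\mcX\subset\mbR^n$ and $\mcU\subset\mbR^m$ are compact, and all functions are smooth on a neighborhood of $\mcX$. A \emph{disturbance of level $\bar w$} is a measurable signal with $\norm{w(t)}\le\bar w$. A \emph{nominal trajectory} $(x^\star,u^\star,z^\star)$ solves \eqref{eq:plant} with $w=0$. A \emph{rest point} is a pair $(x_0,u_0)$ with $f(x_0)+B(x_0)u_0=0$.

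\begin{definition}[Tasks and policies]
A \emph{task} consists of the state $x_0$ of a rest point, a horizon $T>1$, and arbitrary free sets $F_t\subset\mbR^d$, $0\le t\le T$, with $F_t=F_0$ for $t\le1$. It is \emph{static} if $F_t=F_0$ for all $t$. A \emph{policy} maps disturbances to measurable inputs, so that disturbances that agree on $[0,t]$ give inputs that agree on $[0,t]$. It \emph{solves the task at level $\bar w$ with margin $\eps$} if, for every disturbance of level $\bar w$, the trajectory from $x_0$ satisfies
\[
z(t)\in F_t,\qquad x(t)\in\mcX_\eps,\qquad u(t)\in\mcU_\eps\qquad(0\le t\le T).
\]
When no margin is mentioned, $\eps=0$.
\end{definition}
A goal region is encoded in $F_T$. Policies may have unlimited memory, may use the present value of $w$, and may depend on the task.

\begin{definition}[Tubes]
A \emph{convex-tube solution} is a policy that solves the task and for which there are convex sets $\Omega_t\subset F_t$ with $z(t)\in\Omega_t$ for all disturbances of the given level.

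Let $\Omega\subset\mbR^d$ be convex. An \emph{$(\eps,\Omega)$-tracker at level $\bar w$} assigns a policy to every nominal trajectory in $\mcX_\eps\times\mcU_\eps$ of any finite length. Starting from $x(0)=x^\star(0)$, this policy must keep $\norm{x-x^\star}\le\eps$, $\norm{u-u^\star}\le\eps$ and $z-z^\star\in\Omega$ for all disturbances of level $\bar w$.
\end{definition}
Given a tracker, the planner of \cite{zhao} looks for a nominal trajectory from $x_0$ that satisfies the tightened constraints
\begin{equation}\label{eq:plan}
x^\star(t)\in\mcX_\eps,\qquad u^\star(t)\in\mcU_\eps,\qquad z^\star(t)+\Omega\subset F_t\qquad(0\le t\le T).
\end{equation}
Any such trajectory yields a convex-tube solution.

\begin{definition}[Completeness up to a constant factor]\label{def:complete}
Let $\mathcal T(\bar w,\eps)$ be the set of tasks that some policy solves at level $\bar w$ with margin $\eps$. Each method below is \emph{complete} if for every $\eps>0$ there is $c\in(0,1]$ such that its condition holds for all $\bar w\in(0,1]$.
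\begin{itemize}
\item \emph{Convex-tube planning:} every task in $\mathcal T(\bar w,\eps)$ has a convex-tube solution at level $c\bar w$.
\item \emph{Fixed-tube planning:} there is one $(\eps,\Omega)$-tracker at level $c\bar w$ for which \eqref{eq:plan} is feasible for every task in $\mathcal T(\bar w,\eps)$.
\item \emph{RCCM planning:} the same holds with a tracker that is an RCCM controller, with tubes certified by its metric.
\end{itemize}
\end{definition}
Each notion implies the one before it. The tracker may depend on $\eps$ and $\bar w$, but not on the task.

\subsection{Preliminaries}
\textbf{RCCM tubes.} We need the construction of \cite{zhao} only for a constant dual metric $W>0$. Let $A(x,u,w)$ be the Jacobian in $x$ of the right side of \eqref{eq:plant}, and let $K(x)$ be a differential gain. The first synthesis inequality of \cite[Theorem 1]{zhao} is equivalent to
\begin{equation}\label{eq:lmi}
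\langle(A+BK)W\rangle+\lambda W+\mu^{-1}B_wB_w^\top\le0,\qquad\lambda,\mu>0.
\end{equation}
Geodesics are segments. With $e=x-x^\star$ and $u_s=u^\star+\int_0^sK(x^\star+s'e)e\,ds'$, the RCCM controller is $u=u_1$. Then $\dot e=\int_0^1[(A+BK)e+B_ww]\,ds$, with the matrices evaluated at $(x^\star+se,u_s,sw)$. If \eqref{eq:lmi} holds at these points, completing the square shows that $V=e^\top W^{-1}e$ satisfies
\begin{equation}\label{eq:V}
\dot V\le-\lambda V+\mu\norm{w}^2 .
\end{equation}
Thus $V\le\mu\bar w^2/\lambda$ if $e(0)=0$. The tubes are the bounds on states, inputs and positions over this ellipsoid.

\textbf{Lag.} Let $\xi_{i1}=h_i$ and $\xi_{i,j+1}=\frac{\partial\xi_{ij}}{\partial x}f$, and put $E_{ij}=\frac{\partial\xi_{ij}}{\partial x}B_w$.

\begin{assumption}\label{as:reg}
There are integers $r_1,\dots,r_d\ge1$ and $k\ge1$ such that, with $\rho_i=r_i-k$, on a neighborhood of $\mcX$,
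\[
\tfrac{\partial\xi_{ij}}{\partial x}B=0\quad(j<r_i),\qquad E_{ij}=0\quad(j<\rho_i).
\]
Put $D_i=\frac{\partial\xi_{ir_i}}{\partial x}B$. Put $E_i=E_{i\rho_i}$ if $\rho_i\ge1$, and $E_i=0$ otherwise. For each value $r$ among the $r_i$, let $D^{(r)}$ and $E^{(r)}$ be the matrices whose rows are the $D_i$ and the $E_i$ with $r_i=r$. On $\mcX$, each $D^{(r)}$ has full row rank, each $E^{(r)}$ has constant rank, and not all $E^{(r)}$ vanish.
\end{assumption}
Writing $a_i=\xi_{i,r_i+1}$, we obtain the chains
\begin{equation}\label{eq:chains}
\dot\xi_{ij}=\xi_{i,j+1}+E_{ij}w\quad(j<r_i),\qquad\dot\xi_{ir_i}=a_i+D_iu+E_{ir_i}w .
\end{equation}
The condition $k\ge1$ says that the disturbance is unmatched.

\begin{definition}
The plant has \emph{uniform lag} if every $E^{(r)}$ has full row rank on $\mcX$.
\end{definition}
For $q\ne0$, the control first enters the chain of $q^\top z$ at order $r(q)=\min\{r_i:q_i\ne0\}$. Uniform lag means that the disturbance first enters at order $r(q)-k$, for every $q$.

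\section{The Clearance That Every Safe Policy Needs}\label{sec:clear}
This section uses only Assumption~\ref{as:reg}. For a fixed time $t$, define the position predicted at time $s\le t$ by
\[
\Pi_i(s)=\sum_{j=1}^{r_i}\frac{(t-s)^{j-1}}{(j-1)!}\,\xi_{ij}(x(s)),\qquad\text{so that }\Pi(t)=z(t).
\]

\begin{lemma}\label{lem:pred}
Consider a trajectory in $\mcX\times\mcU$ with a disturbance of level $\bar w\in[0,1]$. If $s\le s'\le t$ and $t-s\le\sigma\le1$, then
\begin{equation}\label{eq:pred}
\left|\Pi_i(s')-\Pi_i(s)-\int_s^{s'}\frac{(t-\varsigma)^{\rho_i-1}}{(\rho_i-1)!}E_i(x(s))\,w(\varsigma)\,d\varsigma\right|\le L\left(\sigma^{r_i}+\bar w\sigma^{\rho_i+1}\right),
\end{equation}
where the integral is read as zero if $\rho_i\le0$.
\end{lemma}
\begin{proof}
By \eqref{eq:chains}, the derivative of $\Pi_i$ telescopes:
\[
\frac{d\Pi_i}{d\varsigma}=\frac{(t-\varsigma)^{r_i-1}}{(r_i-1)!}(a_i+D_iu)+\sum_{j=\max(\rho_i,1)}^{r_i}\frac{(t-\varsigma)^{j-1}}{(j-1)!}E_{ij}w .
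\]
The first term integrates to at most $L\sigma^{r_i}$, and the terms with $j>\rho_i$ to at most $L\bar w\sigma^{\rho_i+1}$. In the term $j=\rho_i$, use $\norm{E_i(x(\varsigma))-E_i(x(s))}\le L\sigma$, which holds because $\dot x$ is bounded.
\end{proof}

\begin{lemma}\label{lem:spread}
For every $\eta>0$ there are $\kappa_0,\kappa_1\in(0,1]$ with the following property. Let a policy solve a task at level $\bar w\in(0,1]$, and let $x^\star$ be its trajectory for $w=0$. Suppose that $\norm{E_1(x^\star(s))}\ge\eta$ and $t=s+\kappa_0\bar w^{1/k}\le T$. Then two disturbances of level $\bar w$ produce values of $z_1(t)$ that differ by at least $\kappa_1\bar w^{r_1/k}$.
\end{lemma}
\begin{proof}
Take $w=0$ before $s$, and afterwards $w=\pm\bar wE_1^\top/\norm{E_1}$ with $E_1=E_1(x^\star(s))$. Both trajectories have the same $\Pi_1(s)$. With $\sigma=t-s$, \eqref{eq:pred} bounds the difference from below by $\bar w\sigma^{\rho_1}\left(2\eta/\rho_1!-2L(\kappa_0^k+\kappa_0)\right)$. Choose $\kappa_0$ small, and note that $\bar w\sigma^{\rho_1}=\kappa_0^{\rho_1}\bar w^{r_1/k}$.
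\end{proof}

Lemma~\ref{lem:spread} shows that the reachable positions are spread out. They could still form a thin or perforated set that winds between obstacles. Uniform lag rules this out, because the disturbance can then steer the position exactly onto a prescribed point.

\begin{theorem}\label{thm:clear}
Suppose that Assumption~\ref{as:reg} holds and the lag is uniform. There is $\kappa>0$ such that, if a policy solves a task at level $\bar w\in(0,1]$, its trajectory $z^\star$ for $w=0$ satisfies
\begin{equation}\label{eq:clear}
z^\star(t)+\kappa\Lambda(\bar w)\mbB\subset F_t\quad(0\le t\le T),\qquad\Lambda(\bar w)=\diag(\bar w^{r_i/k}).
\end{equation}
\end{theorem}
\begin{proof}
Uniform lag implies $\rho_i\ge1$ for all $i$. Let $H(x,\theta)$ be the matrix with rows $\theta^{\rho_i-1}E_i(x)/(\rho_i-1)!$. If $q^\top H(x,\theta)=0$ for all $\theta\in[\frac12,1]$, comparing powers of $\theta$ gives $\sum_{r_i=r}q_iE_i(x)=0$ for every $r$, and so $q=0$. Hence $\mathcal G(x)=\int_{1/2}^1HH^\top d\theta$ is positive definite, uniformly on the compact set $\mcX$. There is therefore $\beta>0$ such that, for $x\in\mcX$ and $\norm{m}\le\beta$, the function $v_{x,m}(\theta)=-H(x,\theta)^\top\mathcal G(x)^{-1}m$ satisfies
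\begin{equation}\label{eq:gram}
\norm{v_{x,m}(\theta)}\le1,\qquad\int_{1/2}^1H(x,\theta)v_{x,m}(\theta)\,d\theta=-m .
\end{equation}
Let $\sigma_0=\theta_0\bar w^{1/k}$ and $\Lambda_0=\diag(\bar w\sigma_0^{\rho_i})$. The constant $\theta_0\in(0,1]$ is chosen so that each bound $L\theta_0$ below is at most $\beta/4$; those constants $L$ do not depend on $\theta_0$.

Fix $t\in[\sigma_0,T]$ and a target $y\in z^\star(t)+\frac\beta2\Lambda_0\mbB$. Put $\sigma_l=2^{-l}\sigma_0$ and $s_l=t-\sigma_l$, and define the normalized miss $m_l\in\mbR^d$ by
\[
m_{l,i}=\frac{\Pi_i(s_l)-y_i}{\bar w\sigma_l^{\rho_i}} .
\]
We build a disturbance one interval at a time. By causality, its values before $s_l$ determine $x(s_l)$, and hence $m_l$.

Take $w=0$ on $[0,s_0)$. Lemma~\ref{lem:pred}, applied to the undisturbed trajectory, gives $|\Pi_i(s_0)-z_i^\star(t)|\le L\sigma_0^{r_i}$. Thus $\norm{m_0}\le\beta/2+L\theta_0\le\beta$. If $\norm{m_l}\le\beta$, set
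\[
w(s)=\bar w\,v_{x(s_l),m_l}\big((t-s)/\sigma_l\big),\qquad s_l\le s<s_{l+1}.
\]
By \eqref{eq:gram}, the integral in \eqref{eq:pred} over this interval equals $y_i-\Pi_i(s_l)$. Whatever input the policy applies, we get
\[
\norm{m_{l+1}}\le L\left(\sigma_l^k/\bar w+\sigma_l\right)\le L\theta_0\le\beta .
\]
The induction defines $w$ on $[0,t)$, and we extend it by zero. It has level $\bar w$, and $z(t)=\lim_l\Pi(s_l)=y$. Since the policy solves the task, $y\in F_t$.

Now let $t<\sigma_0$. At a rest point, \eqref{eq:chains} gives $\xi_{ij}(x_0)=0$ for $2\le j\le r_i$. Lemma~\ref{lem:pred} then gives $|z_i^\star-h_i(x_0)|\le L\sigma_0^{r_i}$ on $[0,\sigma_0]$, so $\norm{\Lambda_0^{-1}(z^\star(t)-z^\star(\sigma_0))}\le L\theta_0\le\beta/4$. Therefore $z^\star(t)+\frac\beta4\Lambda_0\mbB\subset F_{\sigma_0}=F_t$. Since $\Lambda_0=\diag(\theta_0^{\rho_i})\Lambda(\bar w)$, \eqref{eq:clear} holds with $\kappa=\frac\beta4\theta_0^{\max_i\rho_i}$.
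\end{proof}

\begin{remark}
Nothing is assumed about the shape or thickness of the obstacles. Even a single point cannot be dodged from within the ellipsoid \eqref{eq:clear}.
\end{remark}

\section{Completeness of Tube-Certified Motion Planning}\label{sec:main}
We now assume that the position is a linearizing output \cite{isidori}, and we use the corresponding coordinates.

\begin{assumption}\label{as:flat}
The state is $x=(\xi_{ij})_{i\le d,\,j\le r_i}$. The matrix $D(x)$ with rows $D_i(x)$ has full row rank on $\mcX$. There is a rest point in the interior of $\mcX\times\mcU$.
\end{assumption}
The plant is then $\dot x=A_0x+B_0(a(x)+D(x)u)+B_w(x)w$, where $(A_0,B_0)$ consists of $d$ integrator chains. Fix a block diagonal $K_0$ such that the eigenvalues of $A_c=A_0+B_0K_0$ have real parts below $-3/2$. Fix $W_0\ge I$ with $\langle A_cW_0\rangle+3W_0\le0$. For $\tau\in(0,1]$, let $S_\tau$ be diagonal with entry $\tau^{r_i-j+1}$ at the coordinate $\xi_{ij}$. Then
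\begin{equation}\label{eq:scale}
\tau S_\tau^{-1}A_0S_\tau=A_0,\qquad\tau S_\tau^{-1}B_0=B_0,\qquad\norm{S_\tau}=\tau .
\end{equation}

\subsection{An RCCM tube that fits inside the clearance}
\begin{lemma}\label{lem:rccm}
Under Assumptions~\ref{as:reg} and~\ref{as:flat}, there are $\tau_1\in(0,1]$ and $L_1\ge1$ with the following property. If $0<\tau\le\tau_1$, $0<\eps\le1$ and $0<\vartheta\le\eps/(2L_1)$, then the RCCM controller with
\[
W=S_\tau W_0S_\tau,\qquad K(x)=D(x)^\dagger K_0S_\tau^{-1}
\]
is an $(\eps,\Omega)$-tracker at level $\vartheta\tau^k$, where $\Omega=L_1\vartheta\diag(\tau^{r_i})\mbB$.
\end{lemma}
\begin{proof}
Let $x\in\mcX$, $u\in\mcU$ and $\norm{w}\le\tau^k$. By \eqref{eq:scale},
\[
\tau S_\tau^{-1}(A+BK)S_\tau=A_c+\Delta,\qquad\Delta=B_0\frac{\partial(a+Du)}{\partial x}S_\tau+\tau S_\tau^{-1}\frac{\partial(B_ww)}{\partial x}S_\tau .
\]
The row $E_{ij}$ of $B_w$ vanishes identically for $j<\rho_i$, and the other rows are multiplied by $\tau^{j-r_i}\le\tau^{-k}$. Hence $\norm{\Delta}\le L\tau$ and $\norm{\tau S_\tau^{-1}B_w}\le L_2\tau^{-k}$ for a constant $L_2$. Take $\lambda=1/\tau$ and $\mu=L_2^2\tau^{-2k-1}$, and take $\tau_1$ so small that $2\norm{\Delta}\norm{W_0}\le1$. Multiply the left side of \eqref{eq:lmi} by $\tau S_\tau^{-1}$ on the left and by $S_\tau^{-1}$ on the right. The result is at most
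\[
\langle A_cW_0\rangle+\langle\Delta W_0\rangle+W_0+I\le-2W_0+2I\le0 .
\]
So \eqref{eq:lmi} holds at all these points.

At level $\bar w=\vartheta\tau^k$, put $\bar V=\mu\bar w^2/\lambda=L_2^2\vartheta^2$. Choose $L_1$, independent of $\tau$ and $\vartheta$, so that $V\le\bar V$ implies
\[
\norm{e}\le\norm{S_\tau^{-1}e}\le L_1\vartheta,\qquad\sup_{x'\in\mcX}\norm{K(x')e}\le L_1\vartheta .
\]
Let the nominal trajectory lie in $\mcX_\eps\times\mcU_\eps$. While $V\le4\bar V$, these quantities are at most $\eps$. Then $(x^\star+se,u_s)\in\mcX\times\mcU$ for $s\in[0,1]$, and \eqref{eq:V} holds. Since $V(0)=0$, it follows that $V\le\bar V$ for all time, which gives the three tubes.
\end{proof}

\subsection{A corridor that excludes convex tubes}
If the lag is not uniform, some direction responds to the control faster than another. A policy can then use the fast direction to follow a curved wall while the disturbance moves the slow one.

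\begin{lemma}\label{lem:corridor}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:flat} hold and the lag is not uniform. There are $\eps,\gamma>0$ such that every sufficiently small $\delta>0$ admits a closed static free set and a level $\bar w\le1$ with the following properties, for any horizon $T>1$. A smooth static state feedback solves the task at level $\bar w$ with margin $\eps$. A convex-tube solution at level $c\bar w$ with $c\le1$ requires $c\le L\delta^\gamma$.
\end{lemma}
\begin{proof}
Let $(x_0,u_0)$ be the interior rest point. After translating $z$, we have $x_0=0$. Some $E^{(r)}(0)$ has dependent rows, and some $E^{(r)}(0)$ is nonzero. After an invertible linear change among outputs of equal $r_i$ and a renumbering,
\[
E_1(0)\ne0,\qquad E_2(0)=0 .
\]
This change preserves \eqref{eq:chains} and convexity, and alters margins by a constant factor. Choose $\eps$ so that the balls of radius $2\eps$ about $0$ and $u_0$ lie in $\mcX$ and $\mcU$.

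We use one estimate for a single chain $i$, whose blocks we again denote by $A_0,B_0,K_0,S_\tau$. If $\dot e=A_0e+B_0v+\psi$, $v=K_0S_\tau^{-1}e$ and $e(0)=0$, then
\begin{equation}\label{eq:chain}
\norm{S_\tau^{-1}e(t)}+|v(t)|\le L\sup_{s\le t}\max_j\tau^{j-r_i}|\psi_j(s)| .
\end{equation}
Indeed, $y=S_\tau^{-1}e$ satisfies $\tau\dot y=A_cy+\tau S_\tau^{-1}\psi$, and $A_c$ is Hurwitz.

\emph{The feedback.} Let $\theta\in(0,1]$ be a small constant, to be fixed independently of $\delta$. Put
\[
\tau=\delta^k\le\min(\eps,1),\qquad\bar w=\theta\tau^k,\qquad\zeta=z_1/\tau^{r_1},\qquad\chi=\theta\delta^{r_2-1}\tau^{r_2},\qquad R=\chi\zeta^2 .
\]
Let $x_i$ be the state of chain $i$, and $\tilde x_2=x_2-(R,0,\dots,0)^\top$. Apply $u=u_0+D^\dagger(v-a-Du_0)$, which makes $a+Du=v$, with
\[
v_i=K_0S_\tau^{-1}x_i\quad(i\ne2),\qquad v_2=K_0S_{\delta\tau}^{-1}\tilde x_2 .
\]
The following estimates hold as long as $\norm{x}\le\tau$, with $L$ independent of $\theta$ and $\delta$.

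For $i\ne2$, \eqref{eq:chain} gives $\norm{S_\tau^{-1}x_i}+|v_i|\le L\theta$. We have $r_1>k$ and $\dot z_1=\xi_{12}+E_{11}w$, where $E_{11}=0$ unless $r_1=k+1$. Hence $|\zeta|+\tau|\dot\zeta|\le L\theta\le1$ for small $\theta$, and so $|\dot R|\le2\theta(\delta\tau)^{r_2-1}$.

Now apply \eqref{eq:chain} to $\tilde x_2$, at the scale $\delta\tau$. There are three kinds of forcing terms.
\begin{itemize}
\item The term $-\dot R$ in the first row contributes at most $2\theta$.
\item If $\rho_2\ge1$, the term $E_2(x)w$ contributes at most $(\delta\tau)^{-k}L\tau\bar w=L\theta$, because $E_2(0)=0$.
\item Each term $E_{2j}w$ with $j>\rho_2$ contributes at most $(\delta\tau)^{1-k}L\bar w=L\theta\delta$.
\end{itemize}
Thus $\norm{S_{\delta\tau}^{-1}\tilde x_2}+|v_2|\le L\theta$. Since $|R|\le\theta\tau$, we obtain $\norm{x}\le L\theta\tau$. Since $a(0)+D(0)u_0=0$, we also obtain $\norm{u-u_0}\le L\theta$. Fix $\theta$ so that these bounds are at most $\tau/2$ and $\eps$. By continuity they hold for all time. Finally $|z_2-R|\le L\theta(\delta\tau)^{r_2}=L\delta\chi$. So, for a constant $L_3$, the feedback solves with margin $\eps$ the static task with free set
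\[
F=\{z:|\Psi(z)|\le L_3\delta\},\qquad\Psi(z)=z_2/\chi-\zeta^2 .
\]

\emph{Convex tubes.} If $z$, $z'$ and their midpoint lie in $F$, then
\begin{equation}\label{eq:mid}
\tfrac14(\zeta-\zeta')^2=\Psi\big(\tfrac{z+z'}2\big)-\tfrac12\Psi(z)-\tfrac12\Psi(z')\le2L_3\delta .
\end{equation}
Apply Lemma~\ref{lem:spread} with $s=0$ to a convex-tube solution at level $c\bar w$. It gives two points of a convex subset of $F$ with $|\zeta-\zeta'|\ge\kappa_1(c\theta)^{r_1/k}$. Hence $c\le L\delta^{k/(2r_1)}$.
\end{proof}

\subsection{The dichotomy}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:flat}, the following are equivalent.
\begin{enumerate}
\item[(i)] RCCM planning is complete.
\item[(ii)] Convex-tube planning is complete on static tasks.
\item[(iii)] The plant has uniform lag.
\end{enumerate}
When they hold, the metric in (i) can be taken constant, and $c=c_0\min(\eps,1)$, where $c_0>0$ depends only on the plant, $\mcX$ and $\mcU$.
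\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and Lemma~\ref{lem:corridor} shows that (ii) implies (iii). Assume (iii). In Lemma~\ref{lem:rccm}, with $\min(\eps,1)$ in place of $\eps$, take
\[
\tau=\tau_1\bar w^{1/k},\qquad\vartheta=\frac{\min(\kappa,1)\min(\eps,1)}{2L_1}.
\]
This gives an $(\eps,\Omega)$-tracker at level $c\bar w$ with $c=\vartheta\tau_1^k$ and $\Omega\subset\kappa\Lambda(\bar w)\mbB$. Let any policy solve any task at level $\bar w$ with margin $\eps$. Its trajectory for $w=0$ is a nominal trajectory in $\mcX_\eps\times\mcU_\eps$, and by Theorem~\ref{thm:clear} it satisfies \eqref{eq:plan}.
\end{proof}

\begin{remark}
The scheme of \cite{zhao} restricts the controller in several ways. It uses one nominal trajectory, a memoryless feedback, a quadratic certificate, and a tube that ignores the environment. Under uniform lag, all of these together cost a constant factor. Without it, removing all of them does not restore a constant factor as long as the tubes stay convex.
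\end{remark}

\section{Linear Systems With Arbitrary Zero Dynamics}\label{sec:linear}
Consider $\dot x=Ax+Bu+B_ww$, $z=Cx$. Suppose that the system is output controllable, so that every $q^\top z$ with $q\ne0$ is influenced by $u$. Suppose also that some $q^\top z$ has a smaller relative degree in $w$ than in $u$. Then Assumption~\ref{as:reg} holds in any output basis adapted to the nested subspaces $\{q:q^\top CA^{j-1}B=0\text{ for }j<r\}$. Here $k$ is the largest difference between the two relative degrees of a basis output. Assumption~\ref{as:flat} is not needed in this section.

\begin{theorem}\label{thm:linear}
Let the plant be linear and satisfy Assumption~\ref{as:reg}. Let $(A,B)$ be stabilizable, and let $\mcX$ and $\mcU$ be compact neighborhoods of the origin. Then convex-tube planning is complete, over all tasks including those with moving obstacles, if and only if fixed-tube planning is complete. Either property implies uniform lag.
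\end{theorem}
\begin{proof}
Fixed-tube completeness implies convex-tube completeness. Assume the latter. The idea is to construct tasks that a policy solves by rounding its position to a lattice, and in which every convex tube must be thin.

\emph{Step 1: Rounding.} Let $u=Kx+v$ with $\bar A=A+BK$ Hurwitz. Fix $\eps_0>0$ and $\nu\in(0,1]$ such that $\norm{v},\norm{w}\le\nu$ keeps the trajectory from $0$ in $\mcX_{\eps_0}\times\mcU_{\eps_0}$. Let $c$ be the convex-tube constant for $\eps_0$.

We have $C_i\bar A^{j-1}=C_iA^{j-1}$ for $j\le r_i$. As $\sigma\to0$, the rows $\sigma^{1-r_i}C_ie^{\bar A\sigma\theta}B$ therefore converge to $\theta^{r_i-1}D_i/(r_i-1)!$, uniformly for $\theta\in[0,1]$. The limit has a positive definite Gramian, as in the proof of Theorem~\ref{thm:clear}. Hence there are $\kappa_2,L_0>0$ such that the following holds for all small $\sigma$, with $\zeta_i=z_i/(\kappa_2\sigma^{r_i})$. On any window $[t-\sigma,t]$,
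\begin{equation}\label{eq:round}
\zeta(t)=\hat\zeta+\zeta^v+\zeta^w,\qquad|\zeta^w_i|\le L_0\bar w\sigma^{-k},\qquad|\zeta^w_i|\le L_0\bar w\sigma^{1-k}\ \text{ if }E_i=0 .
\end{equation}
Here $\hat\zeta$ is the free response, which is known at time $t-\sigma$, and $\zeta^w$ is the response to $w$ on the window. The response $\zeta^v$ can be made equal to any point of $[-\frac12,\frac12]^d$ with $\norm{v}\le\nu$.

\emph{Step 2: The lag is uniform.} Otherwise we may assume $E_1\ne0$ and $E_2=0$, as in Lemma~\ref{lem:corridor}. Given $N\ge1$, take $\sigma\le1/(8N)$ so small that \eqref{eq:round} holds and $\bar w=N\sigma^k/L_0\le\nu$. Consider the task with $x_0=0$, $T=2$, $F_t=\mbR^d$ for $t<2$, and
\[
F_2=\left\{z:\zeta_2-\sin\big(\zeta_1/(8N)\big)\in\mbZ+[-\tfrac14,\tfrac14]\right\}.
\]
Use $v=0$ until the last window. There choose $\zeta_1^v=0$, and choose $\zeta_2^v$ so that $\hat\zeta_2+\zeta_2^v-\sin(\hat\zeta_1/(8N))\in\mbZ$. Since $|\zeta^w_1|\le N$ and $|\zeta^w_2|\le\frac18$, this solves the task at level $\bar w$ with margin $\eps_0$.

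A segment in $F_2$ is connected, so along it $\zeta_2-\sin(\zeta_1/(8N))$ stays within $\frac14$ of a single integer. If its extent in $\zeta_1$ were at least $32\pi N$, it would contain three equally spaced points at which the sine equals $1,-1,1$. This is impossible, because $\zeta_2$ is affine along the segment. Lemma~\ref{lem:spread} with $t=2$ now gives $\kappa_1(cN/L_0)^{r_1/k}\le32\pi N\kappa_2$. Since $r_1>k$, this fails for large $N$.

\emph{Step 3: Extracting a thin tube.} Let $\bar w=\sigma^k/(4L_0)$, with $\sigma$ so small that \eqref{eq:round} holds, $\bar w\le\nu$ and $n\sigma\le1$. This covers all $\bar w$ in some interval $(0,\bar w_1]$. Let $x_0=0$, $T>2$ and $t_l=1+l\sigma$. Define
\[
F_{t_l}=\left\{z:\zeta\in\mbZ^d+[-\tfrac14,\tfrac14]^d\right\}\quad(l\ge1,\ t_l\le T),\qquad F_t=\mbR^d\ \text{ otherwise}.
\]
Rounding on each window solves this task at level $\bar w$ with margin $\eps_0$. So it has a convex-tube solution at level $c\bar w$.

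Apply that solution to any disturbance of level $c\bar w$ that vanishes on $[0,1]$, and subtract its response to $w=0$. The differences $(\tilde x,\tilde u,\tilde z)$ solve the plant equation with $\tilde x(1)=0$, and $\tilde u$ depends causally on $w$. Compactness of the limits gives $\norm{\tilde x},\norm{\tilde u}\le L$. A convex subset of $F_{t_l}$ lies in one cell, so $|\tilde z_i(t_l)|\le\kappa_2\sigma^{r_i}/2$.

By Lemma~\ref{lem:pred}, on $[t_l,t_{l+n}]$ the function $\tilde z_i$ is within $L\sigma^{r_i}$ of a polynomial of degree less than $r_i\le n$. This polynomial is bounded by $L\sigma^{r_i}$ at the equally spaced points $t_{l+1},\dots,t_{l+n}$. By Lagrange interpolation it is so bounded on the whole interval. Consequently
\[
\norm{\tilde x},\ \norm{\tilde u},\ \norm{\Lambda(\bar w)^{-1}\tilde z}\le L_4\quad\text{on }[1,T-1],
\]
where $L_4$ is independent of $T$ and $\bar w$.

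\emph{Step 4: Superposition.} Let $\eps>0$ and $\bar w\in(0,1]$ be arbitrary, and put $\beta=\min(1,\eps/L_4,\kappa/L_4)$. For a nominal trajectory of length $T'$, take the map $w\mapsto\tilde u[w]$ of Step 3 for the level $\bar w_1\bar w$ and $T=T'+2$, shifted back by one time unit. Apply $u=u^\star+\beta\tilde u[w/\beta]$. By linearity this is an $(\eps,\kappa\Lambda(\bar w)\mbB)$-tracker at level $\beta c\bar w_1\bar w$. By Step 2 and Theorem~\ref{thm:clear}, \eqref{eq:plan} is feasible for every task in $\mathcal T(\bar w,\eps)$.
\end{proof}

\begin{remark}
The tracker in Theorem~\ref{thm:linear} may have memory and may measure $w$. We do not claim that it is an RCCM controller, or that uniform lag is sufficient in the presence of zeros.
\end{remark}

\section{Application to Two Aerial Vehicles}\label{sec:examples}
\subsection{Planar VTOL vehicle}
In inertial coordinates, the vehicle of \cite{zhao} is
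\[
\ddot p_x=-N\sin\phi+w,\qquad\ddot p_z=N\cos\phi-g,\qquad\ddot\phi=Q,
\]
where $(N,Q)$ is an invertible linear function of the two thrusts. At hover, the control reaches the horizontal position two derivatives after the wind, while it acts directly on the vertical acceleration. The model has no vector relative degree, so we argue directly. In this example the corridor has fixed curvature and the wind has fixed strength.

\begin{proposition}\label{prop:vtol}
Let $\mcX$ and $\mcU$ be compact neighborhoods of hover at the origin. There are $\eps,\bar w_0>0$ such that the following holds for every $\delta>0$ and $T>1$. The static task that starts from this hover and has free set $F=\{|p_z-p_x^2|\le\delta\}$ is solved by a state feedback at level $\bar w_0$ with margin $\eps$. A convex-tube solution at level $\bar w\le1$ requires $\bar w\le L\delta^{1/4}$.
\end{proposition}
\begin{proof}
Let $y=p_z-p_x^2$ and $X=(p_x,\dot p_x,\phi,\dot\phi)$. Let $Q$ be a linear feedback in $X$ that stabilizes $\ddot p_x=-g\phi$, $\ddot\phi=Q$. For $\omega\ge1$ set
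\[
N=\frac{g+2\dot p_x^2-2\omega\dot y-\omega^2y}{\cos\phi+2p_x\sin\phi}.
\]
Then $\ddot y+2\omega\dot y+\omega^2y=-2p_xw$. Let $M$ be the running maximum of $\norm{X}$, and let $\bar w_0\le1$. While $M$ is small, we have $\omega^2|y|\le2M$ and $\omega|\dot y|\le2M$. Hence $|N-g|\le LM$ and $|\ddot p_x+g\phi-w|\le LM^2$, with $L$ independent of $\omega$. It follows that $M\le L(\bar w_0+M^2)$. For small $\bar w_0$, continuity gives $M\le2L\bar w_0$ for all time. All states and inputs then stay within a constant multiple of $\bar w_0$ of hover, which gives the margin. A large $\omega$ makes $|y|\le\delta$.

Under any inputs in $\mcU$ we have $|\phi(t)|\le Lt^2$. So $w=\pm\bar w$ gives $|p_x(t)\mp\bar wt^2/2|\le Lt^4$. When $t$ is a small multiple of $\sqrt{\bar w}$, the two values of $p_x(t)$ differ by at least $\bar w^2/L$. As in \eqref{eq:mid}, a convex subset of $F$ has horizontal extent at most $\sqrt{8\delta}$.
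\end{proof}

\subsection{3D quadrotor}
The quadrotor of \cite{singh,zhao} is controlled through its thrust rate and attitude rates, with the yaw held fixed. With $a$ denoting the acceleration due to thrust and gravity, its dynamics are
\begin{equation}\label{eq:jerk}
\ddot p=a+w,\qquad\dot a=v,\qquad p\in\mbR^3,
\end{equation}
where the jerk $v$ is an invertible function of the rates. Here $r_i=3$, $k=1$ and $E^{(3)}=I$, so the lag is uniform.

We first compute constants when the only limit is $\norm{v}\le J$. The task is to start at rest at $p_0$, stay in a fixed set $F$, and be in a goal $G\subset F$ at time $T$. Define the \emph{bottleneck} $b$ as the supremum of the radii $R$ for which a continuous path $\gamma:[0,1]\to\mbR^3$ from $p_0$ satisfies $\gamma(s)+R\mbB\subset F$ for all $s$ and $\gamma(1)+R\mbB\subset G$. The policy is given no margin, and the planner must fit its nominal jerk and its input tube within the same $J$.

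\begin{theorem}\label{thm:quad}
For \eqref{eq:jerk} with $\norm{v}\le J$, arbitrary sets $G\subset F$, and any $\bar w>0$, the following hold.
\begin{enumerate}
\item[(a)] If some policy solves the task at level $\bar w$ with a horizon $T\ge2\bar w/J$, then $b\ge\frac23\bar w^3/J^2$.
\item[(b)] If $b\ge14.4\,\bar w^3/J^2$, then RCCM planning solves the task at level $\bar w$ for all sufficiently long horizons. In particular, under the hypothesis of (a), it does so at level $0.359\,\bar w$.
\item[(c)] Under the hypothesis of (a), for every $\beta>1$, RCCM planning solves the task with horizon $\beta T$ at level $0.22\,(1-\beta^{-3})^{2/3}\bar w$.
\item[(d)] No planner with a fixed tube that is valid for hovering over all horizons can replace $0.359$ in (b) by a number larger than $4^{-1/3}<0.63$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For fixed $t$, the prediction $\Pi(s)=p+(t-s)\dot p+\frac12(t-s)^2a$ satisfies
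\begin{equation}\label{eq:zem}
\frac{d\Pi}{ds}=(t-s)w+\tfrac12(t-s)^2v .
\end{equation}
Put $R(\sigma)=\bar w\sigma^2/2-J\sigma^3/6$ for $0<\sigma\le2\bar w/J$. We claim that, from time $t-\sigma$, the disturbance can force $p(t)$ to equal any $y\in\Pi(t-\sigma)+R(\sigma)\mbB$.

Let $\sigma_l=0.9^l\sigma$ and $m_l=\Pi(t-\sigma_l)-y$, and suppose that $\norm{m_l}\le R(\sigma_l)$. On the next interval, a constant $w$ can move $m_l$ toward zero by any distance up to $\alpha_l=\bar w(\sigma_l^2-\sigma_{l+1}^2)/2$. The control adds a vector of norm at most $\beta_l=J(\sigma_l^3-\sigma_{l+1}^3)/6$. Thus
\[
\norm{m_{l+1}}\le\max(\norm{m_l}-\alpha_l,0)+\beta_l\le\max(R(\sigma_{l+1}),\beta_l)=R(\sigma_{l+1}).
\]
The last equality is equivalent to $J\sigma_l\le2.43\,\bar w$, which holds. So $m_l\to0$, and the claim follows.

Let $(p^\star,a^\star)$ be the undisturbed trajectory of the policy. The path $p^\star(s)+\sigma\dot p^\star(s)+\frac12\sigma^2a^\star(s)$, $0\le s\le T-\sigma$, starts at $p_0$. By the claim, the balls of radius $R(\sigma)$ along it lie in $F$, and the last one lies in $G$. Take $\sigma=2\bar w/J$, for which $R(\sigma)=\frac23\bar w^3/J^2$.

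(b) For one axis, with state $(p,\dot p,a)$ and $B_w=(0,1,0)^\top$, let
\[
K=-\begin{bmatrix}4&6&4\end{bmatrix},\qquad W=\frac1{15}\begin{bmatrix}26&-13&-16\\-13&29&-22\\-16&-22&56\end{bmatrix}.
\]
The leading minors of $15W$ are $26$, $585$ and $3600$, so $W>0$. Moreover
\[
15\,(A+BK)W=\begin{bmatrix}-13&29&-22\\-16&-22&56\\38&-34&-28\end{bmatrix},\qquad KWK^\top=\frac{164}{15}.
\]
Thus \eqref{eq:lmi} holds with equality for $\lambda=\mu=1$. With $S=\diag(\tau^2,\tau,1)$, it also holds for $SWS\otimes I_3$, $\tau^{-1}KS^{-1}\otimes I_3$ and $\lambda=\mu=1/\tau$. The resulting tubes are
\begin{equation}\label{eq:tubes}
\norm{p-p^\star}\le\sqrt{\tfrac{26}{15}}\,\tau^2\bar w,\qquad\norm{a-a^\star}\le\sqrt{\tfrac{56}{15}}\,\bar w,\qquad\norm{v-v^\star}\le\sqrt{\tfrac{164}{15}}\,\frac{\bar w}\tau .
\end{equation}
Since $\frac{164}{15}\sqrt{26/15}<14.4$, some $\tau$ makes the input radius smaller than $J$ and the position radius smaller than $14.4\,\bar w^3/J^2$. Take a path whose clearance exceeds this position radius. Approximate it uniformly by a smooth path with the same endpoints that is stationary near both, and traverse it slowly enough to respect the tightened jerk limit. The last assertion follows from (a) and $14.4\cdot0.359^3<\frac23$.

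(c) Use the claim in (a) with $\sigma=\bar w/J$, so that $R(\sigma)=\bar w^3/(3J^2)$. The point $p^\star(t)$ is within $J\sigma^3/6$ of its prediction made at $t-\sigma$, or within this distance of $p_0$ if $t<\sigma$. So $p^\star$ has clearance $\bar w^3/(6J^2)$ in $F$, and $p^\star(T)$ has this clearance in $G$. The nominal trajectory $p^\star(t/\beta)$ leaves the jerk $(1-\beta^{-3})J$ for feedback. Apply \eqref{eq:tubes} with this budget, and use $14.4\cdot0.22^3<\frac16$.

(d) Let $F=\mbR^3$ and $G=p_0+\frac23\bar w^3J^{-2}\mbB$. By \eqref{eq:zem} with $t=T$, the policy $v(s)=-\min\{2/(T-s),J/\bar w\}\,w(s)$ gives
\[
\norm{p(T)-p_0}\le\int_0^{2\bar w/J}\left(\bar w\sigma-\tfrac12J\sigma^2\right)d\sigma=\frac{2\bar w^3}{3J^2}.
\]
It therefore solves the task at level $\bar w$ for every $T$. A fixed tube must fit in $G$, so its diameter is at most $\frac43\bar w^3/J^2$. It remains to show that a tube for hovering at level $\hat w$ has diameter at least $\frac{16}3\hat w^3/J^2$.

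Suppose that the diameter is smaller than this by $\eta>0$. Work on one axis with $p_0=0$, and let $p$ be the response to $w\equiv-\hat w$. Let $\sigma=4\hat w/J$. If $w$ switches to $+\hat w$ at time $s$, the displacement over $[s,s+\sigma]$ is at least
\[
\sigma\dot p(s)+\tfrac12\sigma^2\ddot p(s)+\hat w\sigma^2-\tfrac16J\sigma^3=\sigma\dot p(s)+\tfrac12\sigma^2\ddot p(s)+\frac{16\hat w^3}{3J^2}.
\]
Hence $\sigma\dot p+\frac12\sigma^2\ddot p\le-\eta$ on $[0,T-\sigma]$. Integrating from rest gives $p(s)\le-(\eta/\sigma)(s-\sigma/2)$. This leaves the tube when $T$ is large, a contradiction.
\end{proof}

\begin{remark}
Without a deadline, the supremum of the wind levels that any policy can withstand thus lies between $0.41\,(J^2b)^{1/3}$ and $1.15\,(J^2b)^{1/3}$. One geometric quantity of the three-dimensional workspace determines the value of a nine-dimensional differential game to within a factor of $2.8$.
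\end{remark}

The limits used in \cite{zhao} are $|\phi|,|\theta|\le60^\circ$, $N\in[0.5g,2g]$, $|\dot\phi|,|\dot\theta|\le\pi$~rad/s and $|\dot N|\le5g$/s. Here $\phi$ and $\theta$ are the roll and pitch angles, and $N$ is the thrust per unit mass. We take $g=9.81$~m/s$^2$.

\begin{corollary}\label{cor:quad}
Under these limits, suppose that some policy solves the task above with $T\ge1$~s at a level $\bar w\le8$~m/s$^2$. Then RCCM planning in the coordinates \eqref{eq:jerk} solves it at level $\bar w/8$, under the same limits, for all sufficiently long horizons.
\end{corollary}
\begin{proof}
We have $a=(0,0,g)-N(\sin\theta,-\cos\theta\sin\phi,\cos\theta\cos\phi)$, and so
\[
\norm{v}^2=\dot N^2+N^2\dot\theta^2+N^2\dot\phi^2\cos^2\theta .
\]
Every admissible input has $\norm{v}\le g\sqrt{25+8\pi^2}<101$. Theorem~\ref{thm:quad}(a) gives $b\ge\frac23\bar w^3/101^2\ge14.4\,(\bar w/8)^3/24.5^2$.

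Apply Theorem~\ref{thm:quad}(b) with $J=24.5$ at level $\bar w/8\le1$. For a slow nominal trajectory, \eqref{eq:tubes} gives $\norm{a}\le2$. Then the tilt is below $12^\circ$ and $7.81\le N\cos\theta\le N\le11.81$. Since $24.5/7.81<\pi$ and $24.5<5g$, all limits are respected.
\end{proof}

\section{Conclusion}
For feedback linearizable systems with unmatched disturbances of constant rank, a rank test decides how conservative tube-certified planning is. With uniform lag, one RCCM chosen without knowledge of the obstacles is within a constant factor of every causal policy that starts at rest and leaves a margin in the state and input limits. Without uniform lag, no convex tubes fixed in advance have this property. For the linear systems of Section~\ref{sec:linear}, fixed tubes are complete whenever convex tubes are, whatever the zeros.

Three questions remain open: the exact constant for the jerk-limited quadrotor, which lies between $0.359$ and $0.63$; the criterion for nonlinear systems with zero dynamics; and whether a tractable family of curved tubes restores completeness when the lag is not uniform.

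\end{document}
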